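\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lwc}{\to_{\mathrm{lwc}}}
\newcommand{\vx}{\mathrm{vx}}
\newcommand{\ed}{\mathrm{e}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\fr}{\mathrm{f}}
\newcommand{\ep}{\varepsilon}

\title{Quantum and classical spin systems on locally tree-like graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study homogeneous nearest-neighbor spin systems on uniformly sparse graphs
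that converge locally to a unimodular random tree $T$. Dembo, Montanari and Sun
computed the free energy density of classical systems by integrating along a
path of parameters on which the Gibbs measure on $T$ is unique and varies
regularly. We interpolate instead through covers of the graph, at fixed
parameters. This needs neither commutativity nor a recursion for messages.

We prove that the free energy density exists, and is given by a Bethe formula,
whenever $T$ has exactly one equivariant Gibbs state and that state is extremal.
In particular, uniqueness at a single parameter value suffices. The theorem
covers every permissive classical model, and every quantum model of finite local
dimension provided $T$ grows at most exponentially. The same scheme determines
the free energy density of the spin-$\frac12$ Heisenberg and transverse-field
Ising ferromagnets at all temperatures. For these the Bethe formula holds when
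the degrees are bounded and the longitudinal field is positive, and the other
cases follow by symmetry and by taking limits.
\end{abstract}

\section{Introduction}

Attach a copy of $\C^q$ to each vertex of a finite simple graph $G=(V,E)$. Fix a
self-adjoint operator $\bar h$ on $\C^q$, and a self-adjoint operator $h$ on
$\C^q\otimes\C^q$ that commutes with the exchange of the two factors. The
\emph{quantum spin system} on $G$ has Hamiltonian, partition function and Gibbs
state
\begin{equation}\label{quantum}
\cH_G=\sum_{ij\in E}h_{ij}+\sum_{i\in V}\bar h_i,\qquad
Z(G)=\tr e^{-\cH_G},\qquad
\omega_G(A)=\frac{\tr (Ae^{-\cH_G})}{Z(G)}.
\end{equation}
The inverse temperature is absorbed in $h$ and $\bar h$. Diagonal operators give
the classical \emph{factor models}
\begin{equation}\label{classical}
\omega_G(\sigma)=\frac1{Z(G)}\prod_{ij\in E}\psi(\sigma_i,\sigma_j)
\prod_{i\in V}\bar\psi(\sigma_i),\qquad \sigma\in[q]^V,
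\end{equation}
with $\bar\psi>0$ and $\psi>0$ symmetric. In \eqref{classical} we also allow
$\psi$ to have zeros, as long as it is \emph{permissive}: some spin
$\sigma^{\rm p}$ has $\psi(\sigma^{\rm p},\sigma)>0$ for all $\sigma$. Given
(possibly random) graphs $G_n$ on $n$ vertices, we ask whether the \emph{free
energy density}
\[
\phi=\lim_{n\to\infty}\phi_n,\qquad \phi_n=n^{-1}\E\log Z(G_n),
\]
exists, and what its value is.

Our main example has $q=2$. In terms of the Pauli matrices it is
\begin{equation}\label{xyz}
-\cH_G=\sum_{ij\in E}K_{ij}+\sum_{i\in V}(B\sigma^z_i+\Gamma\sigma^x_i),\qquad
K_{ij}=J_x\sigma^x_i\sigma^x_j+J_y\sigma^y_i\sigma^y_j+J_z\sigma^z_i\sigma^z_j,
\end{equation}
with real parameters and $J_z\ge\max(|J_x|,|J_y|)$. The Heisenberg ferromagnet
is the case $J_x=J_y=J_z$. The transverse-field Ising model is the case
$J_x=J_y=0$.

Suppose that $G_n$ converges locally to a tree $T$. For classical models, Dembo,
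Montanari and Sun \cite[Theorems 1.15 and 1.16]{DMS} proved that differences of
$\phi_n$ converge to differences of the Bethe free energy along any parameter
segment on which $T$ has a unique Gibbs measure. They assume that the belief
propagation messages are continuous and of uniformly bounded variation on the
segment. If $\psi$ has zeros, they add an integrability condition. To obtain
$\phi$ itself, one must join the given parameters to others at which $\phi$ is
known.

Later results use more about the model or about the graphs. The ferromagnetic
Potts model on regular graphs is solved in \cite{DMSS,BBC}. For random factor
graphs, the Bethe formula is derived from non-reconstruction in \cite{CPS}. For
general sequences converging to a regular tree or a Cayley graph, entropy and
pressure formulas are obtained in \cite{AP,Bri} under hypotheses such as strong
spatial mixing.

Quantum systems bring a further difficulty. Their Gibbs states are in general
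not Markov fields, even on a tree, and the effect of a subtree on its parent is
not described by finitely many numbers. Physicists have proposed cavity
solutions in which the messages are laws of imaginary-time trajectories
\cite{KRSZ,LSS}. We know of no earlier theorem that derives a quantum Bethe
formula from uniqueness of the Gibbs state.

Here we keep the parameters fixed and move the graph. We first deform $k$
disjoint copies of $G_n$ into a random $k$-fold cover, by exchanging the
endpoints of two edges at a time. We then compare covers with $k$ and $k-1$
sheets. All graphs met along the way have the same local limit, so we only need
information about the given model on the given tree.

Several ingredients have precedents. Bandyopadhyay and Gamarnik \cite{BG}
computed classical free energies on regular graphs by rewiring edges, and a
related operation is used in \cite{DMSS}. Our comparison of $k$ with $k-1$
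sheets is a version of the Aizenman--Sims--Starr scheme \cite{ASS}. Vontobel
\cite{Von} expressed the classical Bethe partition function through an average
over covers. The quantum tools are credited where they are used.

\subsection{Local weak convergence and the Bethe formula}

Write $D_v$ for the degree of $v$, and $T^R$ for the ball of radius $R$ about
the root $o$ of a locally finite tree $T$. Balls are always induced subgraphs.
Let $I$ be a uniform vertex of $G_n$. As in \cite{DMS}, $G_n\lwc\mu$ means that
the variables $D_I$ are uniformly integrable, and that for each $R$ the ball of
radius $R$ about $I$ converges in law to $T^R$, where $T\sim\mu$. Then
$\E_\mu D_o<\infty$ and $\mu$ is unimodular \cite{AL}. We consider two settings.

\begin{itemize}
\item[(H)] Either the model is classical and permissive, or it is quantum and
$\limsup_R|T^R|^{1/R}<\infty$ holds $\mu$-a.s.
\end{itemize}

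The growth condition holds for bounded degrees. It also holds for Galton--Watson
trees with finite mean offspring, and so for limits of sparse
Erd\H os--R\'enyi graphs.

An observable on $T$ is \emph{local} if it involves finitely many vertices, and
\emph{quasi-local} if it is a norm limit of local ones. Let $\cG_T$ be the
compact convex set of Gibbs states on $T$. For classical models these are the
solutions of the Dobrushin--Lanford--Ruelle (DLR) equations. For quantum models
they are the Kubo--Martin--Schwinger (KMS) states; see \eqref{kms}.

\begin{dfn}
An \emph{equivariant Gibbs state} is a measurable choice of $\omega_T\in\cG_T$
that commutes with isomorphisms and, for $\mu$-a.e.\ $T$, does not depend on the
root. Two choices that agree $\mu$-a.s.\ are identified. It is \emph{extremal}
if $\omega_T$ is an extreme point of $\cG_T$ for $\mu$-a.e.\ $T$.
\end{dfn}

Deleting finitely many edges multiplies the partition function by the
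expectation of a positive quasi-local observable, which we construct in
Lemma~\ref{ratio}. Call this observable $A_{oj}$ when the edge $oj$ is deleted,
and $A_o$ when all edges at $o$ are deleted. Let $Z_\circ$ be the partition
function of a single vertex. For an equivariant Gibbs state $\omega$ put
\begin{equation}\label{terms}
\delta^\vx(T,o)=\log Z_\circ-\log\omega_T(A_o),\qquad
\delta^\ed(T,o,j)=-\log\omega_T(A_{oj}).
\end{equation}
The \emph{Bethe free energy} $\Phi_\mu(\omega)$ is
\begin{equation}\label{bethe}
\E_\mu\,\delta^\vx(T,o)-\frac12\lim_{L\to\infty}\E_\mu\sum_{j\sim o}
\delta^\ed(T,o,j)\,\mathbf 1\{D_o,D_j\le L\}.
\end{equation}
Existence of the limit in $L$ is part of our results. The cutoff matters only
when $\psi$ has zeros, since otherwise $\delta^\ed$ is bounded. We write
$\Phi^\fr_\mu$ for the value of \eqref{bethe} with the free boundary terms
\begin{equation}\label{free}
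\delta^\vx=\lim_{R\to\infty}\log\frac{Z(T^R)}{Z(T^R-o)},\qquad
\delta^\ed=\lim_{R\to\infty}\log\frac{Z(T^R)}{Z(T^R-oj)},
\end{equation}
when these limits exist. This formula involves only finite trees.

\subsection{Application to quantum ferromagnets and independent sets}

We begin with the consequences for specific models. Call an edge \emph{heavy} if
it has an endpoint of degree greater than $L$, and \emph{light} otherwise. Let
$\mu_L$ be the law of the component of the root after the heavy edges of $T$ are
deleted.

\begin{thm}\label{ferro}
Consider the model \eqref{xyz}, with $J_z\ge\max(|J_x|,|J_y|)$, on $G_n\lwc\mu$.
\begin{enumerate}
\item[(a)] If $B>0$ and the degrees of the $G_n$ are bounded by a constant, then
the limits \eqref{free} exist and $\phi=\Phi^\fr_\mu$.
\item[(b)] Without the degree bound, $\phi=\phi(B)$ exists for every real $B$.
For $B>0$ it equals $\lim_{L\to\infty}\Phi^\fr_{\mu_L}$. Moreover
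$\phi(-B)=\phi(B)$ and $\phi(0)=\lim_{B\downarrow0}\phi(B)$.
\end{enumerate}
\end{thm}

There is no restriction on the temperature, and (H) is not assumed. This is a
quantum counterpart of the Ising theorem \cite[Theorem 1.9]{DMS}.

For the independent set model, let $\lambda_c$ be the uniqueness threshold of
$\mu$ defined in \cite[Section 1.2.3]{DMS}. The following removes the conditions
on total variation and branching number from \cite[Theorem 1.12]{DMS}.

\begin{cor}\label{hardcore}
For the independent set model with fugacity $0<\lambda<\lambda_c$ on any
$G_n\lwc\mu$, we have $\phi=\Phi^\fr_\mu$.
\end{cor}

\subsection{Results for general spin systems}

The main result is the following.

\begin{thm}\label{main}
Let $G_n\lwc\mu$ and assume {\rm(H)}. Suppose that there is exactly one
equivariant Gibbs state $\omega$, and that it is extremal. Then $\phi$ exists
and
\[
\phi=\Phi_\mu(\omega).
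\]
In particular, if $\cG_T$ is $\mu$-a.s.\ a singleton, then $\phi=\Phi^\fr_\mu$.
\end{thm}

For classical models the terms \eqref{terms} are those of the Bethe functional
of \cite{DMS}; see \eqref{messages}. Thus \cite[Theorem 1.16]{DMS} follows by
applying Theorem~\ref{main} at the two ends of the segment. Nothing is required
between the ends, and the regularity and integrability conditions disappear.
Extremality is a hypothesis: we do not claim that it follows from uniqueness
among equivariant states.

Theorems~\ref{ferro} and~\ref{main} both rest on an interpolation theorem for a
real function $F$ of finite graphs that is invariant under isomorphism. Put
$\Delta_vF(G)=F(G)-F(G-v)$ and $\Delta_eF(G)=F(G)-F(G-e)$.

\begin{itemize}
\item[(A1)] $F$ is additive over disjoint unions, and
$|\Delta_vF(G)|\le C(1+D_v)$ for a constant $C$.
\end{itemize}

A \emph{$k$-lift} of $G$ has vertex set $V\times[k]$. Its edges form a perfect
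matching between the \emph{fibers} $\{u\}\times[k]$ and $\{v\}\times[k]$ for
each $uv\in E$. Let $ij$ and $i'j'$ lie over the same edge of $G$, with $i,i'$
in the same fiber. To \emph{switch} them is to replace them by $ij'$ and $i'j$.
The result is again a $k$-lift.

Say that $(H_n)$ is \emph{derived} from $(G_n)$ if $H_n\lwc\mu$ and each $H_n$
is a random spanning subgraph of a random $k_n$-lift of $G_n$, where $k_n$ is
deterministic. Let $I$ be a uniform vertex of $H_n$, and $J$ a uniform neighbor
of $I$. If $H_n$ is itself a lift, let $I'$ be uniform among the other vertices
of the fiber of $I$. Let $\nabla F$ be the change in $F$ when $IJ$ is switched
with the corresponding edge at $I'$. Quantities involving $J$ are set to zero
when $I$ is isolated.

\begin{itemize}
\item[(A2)] There are measurable functions $\delta^\vx(T,o)$,
$\delta^\ed(T,o,j)$ and $\delta^\sw(T,o,j)$ with the following properties, where
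$T\sim\mu$ and $j$ is a uniform neighbor of $o$. Along every derived sequence,
\[
(H_n,I,J,\Delta_IF,\Delta_{IJ}F)\longrightarrow(T,o,j,\delta^\vx,\delta^\ed)
\quad\text{in law}.
\]
Along every sequence of random $k$-lifts of $G_n$, with $k\ge2$ fixed,
$(H_n,I,J,\nabla F)$ converges in law to $(T,o,j,\delta^\sw)$.
\end{itemize}

\begin{thm}\label{interp}
If $G_n\lwc\mu$ and $F$ satisfies {\rm(A1)} and {\rm(A2)}, then the limit in
\eqref{bethe} exists, and $n^{-1}\E F(G_n)$ converges to \eqref{bethe}.
\end{thm}

\subsection*{Outline of the paper}

\begin{itemize}
\item Section~\ref{sinterp} proves Theorem~\ref{interp}. It makes no reference
to spins.
\item Section~\ref{sgibbs} verifies (A2) from the hypothesis on Gibbs states,
which gives Theorem~\ref{main} and Corollary~\ref{hardcore}.
\item Section~\ref{sferro} verifies (A2) for the ferromagnets \eqref{xyz} by a
Lee--Yang argument, which gives Theorem~\ref{ferro}.
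\end{itemize}

\section{Interpolation through lifts}\label{sinterp}

In this section we assume (A1) and (A2), and write $\phi_n=n^{-1}\E F(G_n)$.

\subsection{Preliminaries}

Since $\Delta_{uv}F(G)=\Delta_uF(G)-\Delta_uF(G-uv)$, we have
$|\Delta_{uv}F|\le2C(1+D_u)$. A switch consists of two deletions followed by two
insertions, so $|\nabla F|\le8C(1+D_I)$. The limits in (A2) obey the same
bounds.

For each of the three functions $\delta$ and each $R\ge1$, let $\delta_R$ be its
conditional expectation given $(T^R,o,j)$. We evaluate $\delta_R$ on any graph
through the ball of radius $R$, and give it the value zero on balls of
probability zero. It is continuous in the local topology. By (A2) and martingale
convergence, along any derived sequence,
\begin{equation}\label{approx}
\lim_{R\to\infty}\limsup_{n\to\infty}
\E\bigl[\,|\Delta_IF(H_n)-\delta^\vx_R(H_n,I)|\,;\,D_I\le L\bigr]=0.
\end{equation}
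The same holds for $\Delta_{IJ}F$, and for $\nabla F$ along $k$-lifts.

If the ball of radius $R$ about $v$ in $G_n$ is a tree, its preimage in a
$k$-lift consists of $k$ disjoint copies of it. Hence every sequence of lifts is
derived. Now suppose that $k_n\to\infty$, and that each edge of the lift is
deleted with conditional probability $O(1/k_n)$. With probability tending to
one, the ball about $I$ is not affected. So the resulting sequence is also
derived. In both cases we may evaluate $\delta_R$ in \eqref{approx} at the
projection of $(I,J)$ to $G_n$.

\begin{lem}\label{swzero}
$\delta^\sw=0$ almost surely.
\end{lem}

\begin{proof}
Let $H_n$ be a uniformly random $2$-lift. Switching is an involution that
preserves the joint law of $H_n$, $I$ and the projection of $IJ$. It reverses
the sign of $\nabla F$, and it fixes $\delta^\sw_R$ evaluated in $G_n$.
Therefore
\[
\E[\,|\nabla F+\delta^\sw_R|;D_I\le L]=\E[\,|\nabla F-\delta^\sw_R|;D_I\le L].
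\]
By the triangle inequality and \eqref{approx},
$\E_\mu[\,|\delta^\sw|;D_o\le L]=0$ for every $L$.
\end{proof}

\subsection{Bethe interpolation}

Fix $L$. Call a vertex of $G_n$ \emph{bad} if it lies on a heavy edge, and
\emph{good} otherwise. Let $H^{(k)}$ be the $k$-lift of $G_n$ that has the
identity matching over each heavy edge, and independent uniform matchings over
the light edges. Put
\begin{align*}
\Phi_L&=\E_\mu[\delta^\vx;\,o\text{ good}]
-\tfrac12\E_\mu\sum_{j\sim o}\delta^\ed\,\mathbf 1\{oj\text{ light}\},\\
\ep_L&=C\,\E_\mu[1+D_o;\,o\text{ bad}].
\end{align*}
By dominated convergence, $\ep_L\to0$ as $L\to\infty$.

\begin{ppn}\label{mix}
For fixed $k$, $\E F(H^{(k)})=k\,\E F(G_n)+o(n)$.
\end{ppn}

\begin{proof}
Start from $k$ disjoint copies of $G_n$, where $F$ equals $kF(G_n)$. Fix $s>0$
and repeat the following step $\lfloor sn\rfloor$ times. Choose a uniform vertex
$I$, a uniform neighbor $J$, and a uniform vertex $I'$ of the fiber of $I$. If
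$I'\ne I$ and the edge $IJ$ is light, perform the switch.

For each $n$, select a step at which the expected absolute change of $F$ is
largest. The graphs just before these steps form a sequence of random $k$-lifts.
The change of $F$ at the selected step is at most $8C(1+L)$ in absolute value.
It tends to zero in probability by (A2) and Lemma~\ref{swzero}. So all the steps
together change $\E F$ by $o(n)$.

Let $N_e$ be the number of steps at which $IJ$ lies over the light edge $e$.
Given $G_n$, it dominates a binomial variable with parameters
$\lfloor sn\rfloor$ and $1/(nL)$. Given $G_n$ and all the $N_e$, the final
matchings are independent. The one over $e$ is the result of $N_e$ steps of the
lazy random transposition walk on the symmetric group $S_k$, and this walk
converges to the uniform law.

We can therefore couple the final graph with $H^{(k)}$ so that, for large $n$,
the expected number of edges of $G_n$ over which they differ is at most
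$\eta(s)n$, where $\eta(s)\to0$ as $s\to\infty$. Changing the matching over one
light edge changes $F$ by at most $4kC(1+L)$. Let $n\to\infty$ and then
$s\to\infty$.
\end{proof}

\begin{ppn}\label{cavity}
If $k=k_n\to\infty$, then
\[
\limsup_{n\to\infty}\Bigl|\frac{\E F(H^{(k)})-\E F(H^{(k-1)})}n-\Phi_L\Bigr|
\le\ep_L .
\]
\end{ppn}

\begin{proof}
Consider the spanning subgraph of $G_n$ formed by its heavy edges. Choose an
independent uniform label in $[k]$ for each of its components. Let $\tilde v$ be
the vertex over $v$ with the label of the component of $v$. Let $H^-$ be
$H^{(k)}$ with all the $\tilde v$ removed.

Relabeling the sheets over each component preserves the law of $H^{(k)}$. To
find the law of $H^-$, we may thus take all labels equal to $k$. Over a heavy
edge there remains the identity matching of $[k-1]$. Over a light edge there
remains a uniform perfect matching with probability $1/k$, and otherwise a
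uniform perfect matching with one uniform edge removed. These outcomes are
independent for different edges. Let $H^=$ be obtained from $H^{(k-1)}$ by
deleting one uniform edge over each light edge. Then
\begin{equation}\label{couple}
\E F(H^-)=\E F(H^=)+O(n/k),
\end{equation}
with a constant depending only on $C$ and $L$.

\emph{Removing vertices.} First remove $\tilde v$ for every bad $v$. This
changes $F$ by at most $C\sum_{v\text{ bad}}(1+D_v)$. By uniform integrability,
the expectation of this bound is $(\ep_L+o(1))n$.

Next give the good vertices independent uniform times $U_v\in[0,1]$, and remove
$\tilde v$ at time $U_v$. Let $X_v$ be the decrease in $F$ that this causes. Let
$H_t$ be the graph at time $t$, with removed vertices retained as isolated
points. By additivity, retaining them does not affect the other increments. For
fixed $t$, the graphs $H_t$ form a derived sequence.

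A good vertex is a component by itself. So on the event $U_v>t$, the vertex
$\tilde v$ is uniform in its fiber, independently of $H_t$. Conditioning on
$U_v=t$ gives
\[
\frac1n\E\sum_{v\text{ good}}|X_v-\delta^\vx_R(G_n,v)|
=\int_0^1\frac{1}{n(1-t)}\,\E\sum_{\substack{v\text{ good}\\U_v>t}}
|\Delta_{\tilde v}F(H_t)-\delta^\vx_R(G_n,v)|\,dt .
\]
The integrand is at most $2C(1+L)$. It is also at most $(1-t)^{-1}$ times the
expectation in \eqref{approx} for the sequence $H_t$, with $\delta^\vx_R$
evaluated in $G_n$. Hence the integral tends to zero as $n\to\infty$ and then
$R\to\infty$. Together with the local convergence of $G_n$, this yields
\begin{equation}\label{vertexpart}
\limsup_n\bigl|n^{-1}\E[F(H^{(k)})-F(H^-)]
-\E_\mu[\delta^\vx;\,o\text{ good}]\bigr|\le\ep_L .
\end{equation}

\emph{Removing edges.} Orient the light edges of $G_n$ at random. Pass from
$H^{(k-1)}$ to $H^=$ by deleting the chosen edges at independent uniform times.
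The graphs at time $t$ again form a derived sequence. A chosen edge that has not
yet been deleted is uniform among the edges over the same edge of $G_n$.

Each remaining directed edge over a light edge equals $(I,J)$ with probability
at least $1/((k-1)nL)$. So the preceding argument applies to $\Delta_{IJ}F$,
with $L/(1-t)$ in place of $1/(1-t)$. It gives
\begin{equation}\label{edgepart}
n^{-1}\E[F(H^{(k-1)})-F(H^=)]\longrightarrow
\tfrac12\E_\mu\sum_{j\sim o}\delta^\ed\,\mathbf 1\{oj\text{ light}\}.
\end{equation}
Subtract \eqref{edgepart} from \eqref{vertexpart} and use \eqref{couple}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{interp}]
By Proposition~\ref{mix}, for each fixed $k\ge2$,
\[
n^{-1}\bigl(\E F(H^{(k)})-\E F(H^{(k-1)})\bigr)-\phi_n\longrightarrow0.
\]
This remains true if $k=k_n\to\infty$ slowly enough. Proposition~\ref{cavity}
then gives $\limsup_n|\phi_n-\Phi_L|\le\ep_L$ for every $L$. Since $\ep_L\to0$,
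both $\phi_n$ and $\Phi_L$ converge, and their limits agree. Finally,
$\E_\mu[\delta^\vx;o\text{ good}]\to\E_\mu\delta^\vx$ because
$|\delta^\vx|\le C(1+D_o)$.
\end{proof}

\section{Equivariant Gibbs states and the Bethe formula}\label{sgibbs}

From now on $F=\log Z$. Condition (A1) holds for quantum models because
$|\log\tr e^{-\cH-W}-\log\tr e^{-\cH}|\le\|W\|$ for self-adjoint $\cH$ and $W$.
For classical models it follows from
\[
\bar\psi(\sigma^{\rm p})\min_\sigma\psi(\sigma^{\rm p},\sigma)^{D_v}
\le\frac{Z(G)}{Z(G-v)}\le(\max\psi)^{D_v}\sum_\sigma\bar\psi(\sigma).
\]

\subsection{Local changes of the graph}

Fix a tree $T$, of at most exponential growth in the quantum case. Let $U$ be
$T$ or the disjoint union $T\sqcup T$, and let $U^R$ be $T^R$ or
$T^R\sqcup T^R$ accordingly. Finite graphs $G_m$ with one or two marked vertices
\emph{exhaust} $U$ if, for each $R$ and all large $m$, the subgraph induced by
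the vertices within distance $R$ of the marks is identified with $U^R$. The
identifications are taken to be consistent in $R$. We may then evaluate
$\omega_{G_m}$ on local observables of $U$.

In the quantum case write $\tau^G_t(A)=e^{it\cH_G}Ae^{-it\cH_G}$. The next lemma
is a Lieb--Robinson bound \cite{LR}. As in \cite{CL}, only self-avoiding paths
contribute, which lets us allow unbounded degrees.

\begin{lem}\label{dyn}
For local $A$, the limit $\tau_t(A)=\lim_R\tau^{U^R}_t(A)$ exists in norm. If
$G_m$ exhausts $U$, then
\[
\lim_{R\to\infty}\limsup_{m\to\infty}\|\tau_t^{G_m}(A)-\tau_t^{U^R}(A)\|=0 .
\]
Both statements hold uniformly for $t$ in bounded sets.
\end{lem}

\begin{proof}
The evolutions are linear and multiplicative, so it suffices to treat $U=T$. We
take $t\ge0$, the other case being identical. Let $A$ be supported in $T^r$. Let
$\gamma_\ell(t)$ be the supremum of $\|[\tau^S_t(A),A']\|$ over finite subgraphs
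$S$ of $T$, vertices $c$ at depth $\ell$, and local $A'$ of norm at most one
supported on $c$ and its descendants. Clearly $\gamma_r\le2\|A\|$.

Let $\ell>r$, and let $e$ join $c$ to its parent. Then $\tau_t^{S-e}(A)$
commutes with $A'$. By Duhamel's formula,
\[
\|\tau^S_t(A)-\tau_t^{S-e}(A)\|\le\int_0^t\|[h_e,\tau_s^{S-e}(A)]\|\,ds
\le\|h\|\int_0^t\gamma_{\ell-1}(s)\,ds .
\]
Thus $\gamma_\ell(t)\le2\|h\|\int_0^t\gamma_{\ell-1}$, and
$\gamma_\ell(t)\le2\|A\|(2\|h\|t)^{\ell-r}/(\ell-r)!$.

Now let $G$ be any finite graph whose ball of radius $R+1$ is $T^{R+1}$.
Applying Duhamel's formula to the edges leaving $T^R$ gives
\[
\|\tau^G_t(A)-\tau^{T^R}_t(A)\|\le|T^{R+1}|\,\|h\|\int_0^t\gamma_R(s)\,ds .
\]
This tends to zero by the growth condition. Take $G=T^{R'}$ with $R'>R$ for the
first claim, and $G=G_m$ for the second.
\end{proof}

The maps $\tau_t$ extend to a strongly continuous group of automorphisms of the
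quasi-local observables. A quantum state $\omega$ on $U$ is Gibbs if it
satisfies the KMS condition. We use it in the form of
\cite[Proposition 5.3.12]{BR}:
\begin{equation}\label{kms}
\int f(t)\,\omega(A\,\tau_t(A'))\,dt=\int f(t+i)\,\omega(\tau_t(A')A)\,dt
\end{equation}
for all local $A,A'$ and all $f$ whose Fourier transform is smooth and compactly
supported.

\begin{lem}\label{ratio}
Let $M$ be a finite set of edge deletions and insertions in $U$. There is a
strictly positive quasi-local observable $A_M$, a norm limit of observables
determined by $M$ and $U^R$, with the following property. If $G_m$ exhausts $U$
and $\omega_{G_m}\to\omega$ on local observables, then $\omega$ is a Gibbs state
on $U$, and
\[
Z(G_m^M)/Z(G_m)\longrightarrow\omega(A_M).
\]
Here $G_m^M$ is the graph $G_m$ modified by $M$.
\end{lem}

\begin{proof}
\emph{Classical case.} By permissivity, the conditional law on a finite set is
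defined for every boundary configuration. It is a local function of that
configuration, so the DLR equations pass to the limit.

Let $S$ be the set of endpoints of the edges in $M$. Let $Z_S$ be the sum, over
the spins in $S$, of the product of all weights that involve $S$. It is a
strictly positive function of the spins adjacent to $S$. Define $Z^M_S$ in the
same way after the modification, and put $A_M=Z^M_S/Z_S$. Then
$Z(G_m^M)/Z(G_m)=\omega_{G_m}(A_M)$ for all large $m$.

\emph{Quantum case.} The state $\omega_{G_m}$ satisfies \eqref{kms} for
$\tau^{G_m}$. By Lemma~\ref{dyn} and dominated convergence, $\omega$ satisfies
it for $\tau$.

For the ratio we use Hastings' quantum belief propagation \cite{Has}. Let $W$ be
the local operator that $M$ adds to the Hamiltonian. On a finite graph $G$ put
$\cH(s)=\cH_G+sW$. Let $p(t)=\frac2\pi\log\coth(\pi|t|/2)$, the probability
density with Fourier transform $\tanh(x/2)/(x/2)$. Define
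\[
Y_s=\int p(t)\,e^{it\cH(s)}We^{-it\cH(s)}\,dt,\qquad
\frac{d\eta_s}{ds}=-\frac12Y_s\eta_s,\qquad\eta_0=1 .
\]
Comparing matrix entries in an eigenbasis of $\cH(s)$ shows that
\[
\frac d{ds}e^{-\cH(s)}=-\frac12\bigl(Y_se^{-\cH(s)}+e^{-\cH(s)}Y_s\bigr).
\]
Hence $e^{-\cH(1)}=\eta_1e^{-\cH_G}\eta_1^*$, and
\[
Z(G^M)/Z(G)=\omega_G(A^G_M),\qquad A^G_M=\eta_1^*\eta_1\ge e^{-\|W\|}.
\]

It remains to localize $A^G_M$. We have
$e^{it\cH(s)}We^{-it\cH(s)}=u_t\tau^G_t(W)u_t^*$, where the unitary $u_t$ solves
$du_t/dt=is\,u_t\tau^G_t(W)$ with $u_0=1$. Also $p$ is integrable and
$\|Y_s\|\le\|W\|$. Therefore $A^G_M$ depends continuously on the function
$t\mapsto\tau^G_t(W)$, for uniform convergence on bounded sets. The modulus of
continuity depends only on $\|W\|$. By Lemma~\ref{dyn}, the limit
$A_M=\lim_RA^{U^R}_M$ exists, and
$\lim_R\limsup_m\|A_M^{G_m}-A_M^{U^R}\|=0$. The claim follows.
\end{proof}

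\subsection{Local limits of Gibbs states}

We give triples (graph, root, state) the topology in which balls converge
together with the restrictions of the state to them, up to isomorphism. The
states on a given ball form a compact set. So a sequence of random triples is
tight whenever the underlying rooted graphs converge in law.

\begin{ppn}\label{states}
Under the hypotheses of Theorem~\ref{main}, the following hold.
\begin{enumerate}
\item[(a)] If $H_n\lwc\mu$, then $(H_n,I,\omega_{H_n})$ converges in law to
$(T,o,\omega_T)$.
\item[(b)] Let the $H_n$ be random $k$-lifts of $G_n$, with $k\ge2$ fixed.
Identify the balls about $I$ and $I'$ through their projections to $G_n$. These
balls and the joint state on them converge in law to $T\sqcup T$ with the state
$\omega_T\otimes\omega_T$.
\end{enumerate}
\end{ppn}

\begin{proof}
(a) Let $(T,o,\nu)$ be a subsequential limit in law. By Lemma~\ref{ratio},
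$\nu\in\cG_T$ almost surely. Take the conditional law of $\nu$ given $(T,o)$ to
be invariant under the compact group of automorphisms fixing $o$. Let
$\bar\nu_{T,o}\in\cG_T$ be its mean.

Consider the finite measure on quadruples $(T,o,j,\nu)$ obtained by summing over
the neighbors $j$ of $o$. It is invariant under the exchange of $o$ and $j$,
because this is so on finite graphs. Under this measure, the conditional mean of
$\nu$ given $(T,o,j)$ is $\bar\nu_{T,o}$, since $j$ is chosen without regard to
$\nu$. By the symmetry, the same conditional mean is also $\bar\nu_{T,j}$.

Thus $\bar\nu_{T,o}=\bar\nu_{T,j}$ for all $j\sim o$, almost surely. By
unimodularity this then holds across every edge of $T$ \cite[Lemma 2.3]{AL}. So
$\bar\nu$ is an equivariant Gibbs state, and it must equal $\omega$. A
probability measure on a metrizable compact convex set whose mean is an extreme
point is a point mass. Hence $\nu=\omega_T$ almost surely.

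(b) With probability tending to one, the two balls of a given radius are
disjoint copies of one tree, with no edge between them. By Lemma~\ref{ratio}, a
subsequential limit $\nu$ of the joint state is a Gibbs state on $T\sqcup T$.
Both $I$ and $I'$ are uniform, so by (a) both marginals of $\nu$ equal
$\omega_T$.

Let $0\le Q\le1$ be a local observable on the second copy. The positive
functional $\nu(\,\cdot\otimes Q)$ satisfies the Gibbs condition on the first
copy. In the classical case this is immediate from the DLR equations. In the
quantum case, apply \eqref{kms} to $A\otimes Q$ and $A'\otimes1$. The same holds
for $1-Q$, and the two functionals add up to $\omega_T$. By extremality,
$\nu(\,\cdot\otimes Q)$ is a multiple of $\omega_T$. Therefore
$\nu=\omega_T\otimes\omega_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Skorokhod's representation, we may take the convergence in
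Proposition~\ref{states}, together with that of $J$, to be almost sure. Apply
Lemma~\ref{ratio} on $T$ to the deletion of $oj$, and to the deletion of all
edges at $o$. Apply it on $T\sqcup T$ to the switch of the two copies of $oj$.
This proves (A2), with $\delta^\vx$ and $\delta^\ed$ as in \eqref{terms} and
$\delta^\sw=\log(\omega_T\otimes\omega_T)(A_{\rm switch})$.
Theorem~\ref{interp} now gives $\phi=\Phi_\mu(\omega)$.

Suppose that $\cG_T$ is almost surely a singleton. By Lemma~\ref{ratio} and
compactness, its element is $\lim_R\omega_{T^R}$. This choice is measurable,
equivariant and extremal. Lemma~\ref{ratio} with $G_m=T^m$ identifies
\eqref{terms} with \eqref{free}.
\end{proof}

In the classical case the extremal measure $\omega_T$ is the Markov chain of a
belief propagation fixed point $(m_{u\to v})$; see \cite[Section 2.3]{DMS}. Its
restriction to a large ball is the model on that ball with boundary weights
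given by the messages. The observables $A_o$ and $A_{oj}$ are local, so their
expectations can be computed on this finite tree. The result is
\begin{equation}\label{messages}
\begin{aligned}
\delta^\vx&=\log\sum_\sigma\bar\psi(\sigma)\prod_{j\sim o}
\sum_{\sigma'}\psi(\sigma,\sigma')m_{j\to o}(\sigma'),\\
\delta^\ed&=\log\sum_{\sigma,\sigma'}\psi(\sigma,\sigma')
m_{o\to j}(\sigma)m_{j\to o}(\sigma').
\end{aligned}
\end{equation}
These are the vertex and edge terms of \cite[Section 1.1]{DMS}.

\begin{proof}[Proof of Corollary~\ref{hardcore}]
The model is permissive, with $\sigma^{\rm p}$ the unoccupied state. For
$\lambda<\lambda_c$ the Gibbs measure on $T$ is almost surely unique, as shown
in \cite[Section 2.4]{DMS}. Apply Theorem~\ref{main}.
\end{proof}

\section{Application to quantum ferromagnets}\label{sferro}

We now verify (A2) directly for the model \eqref{xyz}, without assuming
uniqueness. We show that $\Delta_eF$ is a local function of the graph at large
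fields, and then continue analytically in $B$. Zero-freeness is used in a
similar way to obtain decay of correlations in \cite{HMS,Reg}. Let
$\Pi=\{B\in\C:\operatorname{Re}B>0\}$, and let $|0\rangle,|1\rangle$ be the
eigenvectors of $\sigma^z$ with eigenvalues $1,-1$.

\subsection{Analyticity in the field}

Asano \cite{Asa} and Suzuki and Fisher \cite{SF} proved Lee--Yang theorems for
these models. We need a bound on two-site expectations that is uniform over
graphs, so we give their contraction argument in a suitable form.

\begin{lem}\label{normal}
For every finite graph $G$ and edge $e$, the function $B\mapsto\Delta_eF(G)$
extends analytically from $(0,\infty)$ to $\Pi$. These extensions are bounded on
compact subsets of $\Pi$, uniformly in $G$ and $e$.
\end{lem}

\begin{proof}
To an operator $A$ on finitely many spins, depending analytically on $B\in\Pi$,
associate the multi-affine polynomial
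\[
P_A(z,w)=\sum_{x,y}\langle x|A|y\rangle\prod_iz_i^{x_i}w_i^{y_i}.
\]
Call a polynomial \emph{stable} if it either vanishes identically, or has no
zero with $B\in\Pi$ and all variables in the open unit disc. Call $A$ stable if
$P_A$ is. Tensor products preserve stability. So do locally uniform limits, by
Hurwitz's theorem.

Suppose that $a+bz+cw+dzw$ is stable and not identically zero, where $a,b,c,d$
depend on the other variables. Setting $w=z$ shows that $a\ne0$ and $|d|\le|a|$.
So $a+rd$ has no zero for $0<r<1$, and $a+d$ is stable. Operator products and
partial traces are obtained by repeating this contraction, so they preserve
stability.

Next we check the elementary factors, for small $t>0$. The identity is stable.
So are $e^{tB\sigma^z}$ and $1+t\Gamma\sigma^x$, whose polynomials are
$e^{tB}+e^{-tB}zw$ and $1+zw+t\Gamma(z+w)$. The operator
$1+t(\sigma^x_1\sigma^x_2+\sigma^y_1\sigma^y_2+\sigma^z_1\sigma^z_2)$ has
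polynomial
\[
(1-t)(1+z_1w_1)(1+z_2w_2)+2t(1+z_1w_2)(1+z_2w_1).
\]
Let $\theta(z)=(1+zw_1)/(1+zw_2)$. A zero of this polynomial would make
$\theta(z_1)/\theta(z_2)$ negative. This is impossible, because $\theta$ maps
the unit disc onto a convex set that avoids $0$.

Conjugation by $\sigma^z_1$ changes the signs of $z_1$ and $w_1$, and transposing
the first spin exchanges $z_1$ and $w_1$. Both operations preserve stability.
Hence all four operators
$1+t(\pm\sigma^x_1\sigma^x_2\pm\sigma^y_1\sigma^y_2+\sigma^z_1\sigma^z_2)$ are
stable. Since $J_z\ge\max(|J_x|,|J_y|)$, the operator $K_{12}$ is a nonnegative
combination of the four expressions in parentheses.

Let $\cH_s$ be the Hamiltonian in which $K_e$ is multiplied by $s\in[0,1]$. By
the Lie--Trotter formula, $e^{-\cH_s}$ is stable. So are its partial trace
$\rho_s$ onto the two endpoints of $e$, and the scalar $\tr\rho_s$. For real $B$
the operator $\rho_s$ is positive definite. Therefore $\tr\rho_s$ and
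$\rho_s^{0}=\langle00|\rho_s|00\rangle$ have no zeros in $\Pi$.

Every entry of $\rho_s$ is at most $|\rho_s^0|$ in modulus. To see this, set the
variables of the corresponding monomial equal to $z$, and the others equal to
zero. The resulting polynomial in $z$ has no root in the unit disc, so its top
coefficient is at most its constant term in modulus.

Consequently $g=\tr\rho_s/\rho^0_s$ satisfies $0<|g|\le4$ on $\Pi$, and
$g(1)\ge1$. Apply Harnack's inequality to the nonnegative harmonic function
$\log(4/|g|)$. It bounds $1/|g|$ on each compact subset of $\Pi$ by a constant
depending only on that subset. The same constant bounds the entries of
$\rho_s/\tr\rho_s$. The lemma now follows from
\[
\Delta_eF(G)=\int_0^1\frac{\tr(K_e\rho_s)}{\tr\rho_s}\,ds .\qedhere
\]
\end{proof}

\subsection{Locality of the increments}

\begin{ppn}\label{local}
Fix $d$ and the parameters in \eqref{xyz}, with $B>0$. There is a sequence
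$\ep(R)\to0$ such that $|\Delta_eF(G)-\Delta_{e'}F(G')|\le\ep(R)$ whenever $G$
and $G'$ have degrees at most $d$ and the $R$-neighborhoods of $e$ and $e'$ are
isomorphic as edge-rooted graphs.
\end{ppn}

\begin{proof}
First let $B$ be large. We use a cluster expansion, and bound its weights by the
Schwarz lemma as in \cite{Yar}.

Let $N_v=|1\rangle\langle1|$ at the vertex $v$. Put $W_e=K_e-J_z$ and
$W_v=\Gamma\sigma^x_v$. Then
\[
-\cH_G=B|V|+J_z|E|-2B\sum_vN_v+\sum_{\alpha\in E\cup V}W_\alpha .
\]
Let $\kappa$ bound the norms of the $W_\alpha$, and let $N_\alpha$ be the sum of
the $N_v$ over the support of $W_\alpha$. Each $W_\alpha$ has expectation zero
when all spins in its support are in the state $|0\rangle$. Hence, for every
unit vector $\xi$ and every $\Lambda>1$,
\[
\Lambda|\langle\xi,W_\alpha\xi\rangle|
\le2\Lambda\kappa\langle\xi,N_\alpha\xi\rangle^{1/2}
\le1+\Lambda^2\kappa^2\langle\xi,N_\alpha\xi\rangle .
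\]

Assume that $2B\ge(d+1)\Lambda^2\kappa^2$. For $\gamma\subseteq E\cup V$ let
$V_\gamma$ be the union of the supports of its elements. For
$\zeta\in\C^\gamma$ put
\[
y_\gamma(\zeta)=(1+e^{-2B})^{-|V_\gamma|}\,\tr\exp\Bigl(-2B\sum_{v\in V_\gamma}N_v
+\sum_{\alpha\in\gamma}\zeta_\alpha W_\alpha\Bigr),
\]
where the trace is over the spins in $V_\gamma$. Suppose that
$|\zeta_\alpha|\le\Lambda$ for all $\alpha$. Each vertex lies in at most $d+1$
supports, so the Hermitian part of the exponent is at most $|\gamma|$. Since
$|V_\gamma|\le2|\gamma|$, we get $|y_\gamma(\zeta)|\le(4e)^{|\gamma|}$.

The function
\[
w_\gamma(\zeta)=\sum_{\gamma'\subseteq\gamma}(-1)^{|\gamma\setminus\gamma'|}
y_\gamma(\zeta\mathbf 1_{\gamma'})
\]
is therefore bounded by $(8e)^{|\gamma|}$ on this polydisc. It vanishes when any
coordinate is zero. By the Schwarz lemma in each coordinate, its value
$w_\gamma$ at $\zeta\equiv1$ satisfies
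\[
|w_\gamma|\le(8e/\Lambda)^{|\gamma|}.
\]

By inclusion--exclusion,
$Z(G)=e^{J_z|E|}(2\cosh B)^{|V|}\sum_\gamma w_\gamma$. The weight $w_\gamma$
factorizes over the connected components of $\gamma$, where two elements are
adjacent if their supports meet. Thus $\sum_\gamma w_\gamma$ is the partition
function of a polymer model. Its polymers are the nonempty connected sets, and
two polymers are compatible when their supports are disjoint.

The number of polymers of size $m$ whose support contains a given vertex is at
most $c(d)^m$. So for $\Lambda=\Lambda(d)$ large, and every polymer $\gamma$,
\[
\sum_{\gamma'\text{ incompatible with }\gamma}|w_{\gamma'}|e^{2|\gamma'|}
\le|\gamma| .
\]
This is the Koteck\'y--Preiss condition \cite{KP}. It implies that
$\log\sum_\gamma w_\gamma$ is a sum over clusters of polymers, with each term
determined by its cluster. It also implies that the clusters of total size at
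least $R$ that contain $e$ contribute at most $e^{-R}$ in absolute value.

Now $\Delta_eF(G)-J_z$ is the sum over the clusters that contain $e$. Those of
total size less than $R$ lie in the $R$-neighborhood of $e$. This proves the
proposition for all $B$ above some $B_0$, with $\ep(R)=2e^{-R}$.

For general $B>0$, take any pairs $(G_R,e_R)$ and $(G'_R,e'_R)$ as in the
statement, with $R\to\infty$. By Lemma~\ref{normal}, the differences
$\Delta_{e_R}F(G_R)-\Delta_{e'_R}F(G'_R)$ are analytic and locally uniformly
bounded on $\Pi$. They tend to zero on $(B_0,\infty)$. By Vitali's theorem they
tend to zero on all of $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ferro}]
(a) Let $d$ bound the degrees of the $G_n$. It also bounds the degrees in every
derived sequence. The increment $\Delta_IF$ is $\log Z_\circ$ plus a sum of at
most $d$ edge increments. The change $\nabla F$ is a signed sum of four edge
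increments. All of these are taken in graphs of degree at most $d$.

By Proposition~\ref{local}, each of $\Delta_IF$, $\Delta_{IJ}F$ and $\nabla F$
is close to its value on the subgraph induced by the vertices within distance
$R$ of $I$ (or of $I$ and $I'$). The error tends to zero as $R\to\infty$,
uniformly over the graphs. Hence the limits \eqref{free} exist, as does the
corresponding limit for a switch in $T^R\sqcup T^R$. Condition (A2) holds with
these three limits, and Theorem~\ref{interp} gives $\phi=\Phi^\fr_\mu$.

(b) Delete the heavy edges of $G_n$. The resulting graphs have degrees at most
$L$ and converge locally to $\mu_L$. The deletion changes $\phi_n$ by at most
$\|K_{12}\|\,\E[D_I;D_I>L]$. By uniform integrability, this tends to zero as
$n\to\infty$ and then $L\to\infty$. For $B>0$, part (a) now shows that $\phi_n$
and $\Phi^\fr_{\mu_L}$ converge to a common limit.

Conjugation by $\prod_i\sigma^x_i$ replaces $B$ by $-B$ and fixes the other
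terms of \eqref{xyz}, so $\phi_n$ is even in $B$. Finally, $\phi_n$ is
$1$-Lipschitz in $B$, which settles the case $B=0$.
\end{proof}

\end{document}
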